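# Optimal Online Exp-Concave Optimization with a Near-Minimal Number of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online eXp-concave Optimization (OXO), Online Newton Step (ONS) attains the optimal regret $O(d\log T)$ in dimension $d$ over $T$ rounds. LightONS (Wang et al., 2026) makes its Mahalanobis projections rare, and Normalized ONS (Bai et al., 2026) removes them. Both still compute a Euclidean projection onto the domain in every round, which dominates the runtime when the domain is complicated. We give a deterministic algorithm, ThriftyONS, that computes only $O(d^2\log T)$ Euclidean projections over the entire horizon, on any compact convex domain. Every decision is feasible, and the regret matches the ONS bound up to an additive $O(d\sqrt{\log T})$. Every round costs $O(d^2)$ arithmetic operations and at most one projection. We also prove that $\Omega(d^2\log T/\log d)$ projections are necessary once $T$ exceeds a fixed power of $d$, even for randomized learners facing an adaptive adversary. For such horizons, this determines the number of projections needed for optimal regret, jointly in $d$ and $T$, up to a factor $\log d$.

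## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly chooses a point of a convex domain $\mathcal X\subseteq\mathbb R^d$ and competes with the best fixed point in hindsight. Online eXp-concave Optimization (OXO) is the case in which $\exp(-\alpha f)$ is concave for every loss $f$. It includes least-squares and logistic regression on bounded domains. The extra curvature lowers the minimax regret from order $\sqrt T$ to order $d\log T$.

Online Newton Step (ONS) (Hazan et al., 2007) attains this rate with one Mahalanobis projection per round. Wang et al. (2026) proved that their variant LightONS keeps the regret bound of ONS with total runtime
$$O\big(\mathrm{EP}_{\mathcal X}\,T+d^2T+d^\omega\sqrt{T\log T}\big).$$
Here $\mathrm{EP}_{\mathcal X}$ is the cost of a Euclidean projection onto $\mathcal X$, and $\omega$ is the matrix-multiplication exponent. Bai et al. (2026) then removed the third term.

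The first term is the only one that depends on the domain. If $\mathcal X$ is a polytope with many facets or a spectrahedron, it amounts to solving a quadratic or semidefinite program in every round. These projections keep the decisions feasible, and they let the learner follow a best point that the adversary moves along the boundary. We ask how many of them are needed.

**Related work.** Three lines of research are relevant.

*(i) Faster Newton updates.* OQNS (Mhammedi and Gatmiry, 2023), LightONS and Normalized ONS reduce the linear algebra in ONS, but access the domain in every round. Normalized ONS is the closest competitor to our method.

*(ii) Cheaper oracles.* Projection-free methods replace projections by linear optimization (Hazan and Kale, 2012) or separation (Mhammedi, 2025). For smooth exp-concave losses, Garber and Kretzu (2023) obtain regret $\tilde O(d^{2/3}T^{2/3})$ from $O(T)$ linear optimizations. Aggarwal (2026), Sinha (2026) and Weibel et al. (2026) prove lower bounds for linear optimization oracles when the dimension may grow with the horizon or the budget. Our lower bound concerns projections and long horizons.

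*(iii) Fewer projections.* In stochastic optimization, one projection (Mahdavi et al., 2012) or $O(\log T)$ projections (Zhang et al., 2013) suffice under additional assumptions. These results concern a fixed objective and do not bound adversarial regret.

**Table 1.** Methods with regret $O(d\log T)$. Constant factors are omitted, and the lower bound is for $T\ge(2d)^{56}$.

| Algorithm | Projections onto $\mathcal X$ | Other operations, total | Other operations, worst round |
|---|---|---|---|
| ONS | $T$ (Mahalanobis) | $d^2T$ | $d^2$ |
| OQNS | $T$ | $d^2T\log T+d^\omega\sqrt{T\log T}$ | $d^2\log(dT)+d^\omega$ |
| LightONS | $T$ | $d^2T+d^\omega\sqrt{T\log T}$ | $d^\omega\log T$ |
| Normalized ONS | $T$ | $d^2T$ | $d^2$ |
| **ThriftyONS** (Corollary 1) | $\min\{T,\ d^2\log T\}$ | $d^2T$ | $d^2$ |
| **Lower bound** (Corollary 2) | $d^2\log T/\log d$ | – | – |

**Contributions.**

- **Optimal regret with $O(d^2\log T)$ projections.** ThriftyONS has total runtime $O(d^2T+\mathrm{EP}_{\mathcal X}\min\{T,d^2\log T\})$. It keeps the leading term of the ONS regret bound and the worst-case cost per round of Normalized ONS. It needs no smoothness, no curvature of the domain, and no interior point.
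- **A nearly matching lower bound.** For $T\ge(2d)^{56}$, even regret $T^{1/4}-1$ cannot be beaten with $o(d^2\log T/\log d)$ projections, whether Euclidean or Mahalanobis.

**Outline.** Section 2 fixes the setting and recalls earlier guarantees. Section 3 develops the algorithm, Section 4 states the lower bound, and Section 5 lists open questions. The appendices contain all proofs.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(R)$ for the centered ball of radius $R$, $e_i$ for the standard basis vectors, and $[z]_+=\max\{z,0\}$. For $M\succ0$, let $\|x\|_M^2=x^\top Mx$ and $\Pi^M_{\mathcal X}[y]=\arg\min_{x\in\mathcal X}\|x-y\|_M$, with $\Pi_{\mathcal X}=\Pi^I_{\mathcal X}$. Runtime counts exact operations on real numbers, including square roots.

### 2.1 Problem Setting

In round $t$ the learner plays $x_t\in\mathcal X$, suffers $f_t(x_t)$, and observes $g_t=\nabla f_t(x_t)$. The horizon $T$ is known. The regret against $u\in\mathcal X$ is $\mathrm{Reg}_T(u)=\sum_{t=1}^T(f_t(x_t)-f_t(u))$. Our assumptions are those of Wang et al. (2026).

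**Assumption 1** (bounded domain). $\mathcal X\subseteq\mathcal B(D/2)$ is nonempty, compact and convex.

**Assumption 2** (bounded gradient). Each $f_t$ is differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 3** (exp-concave loss). Each $\exp(-\alpha f_t)$ is concave on $\mathcal X$.

### 2.2 Important Progress

Call $\gamma\in(0,2/(DG)]$ *admissible* if, for all $t$ and all $x,u\in\mathcal X$,
$$f_t(x)-f_t(u)\le\langle\nabla f_t(x),x-u\rangle-\tfrac\gamma2\langle\nabla f_t(x),x-u\rangle^2. \tag{1}$$

**Lemma 1** (Hazan et al., 2007; constants from Lemma 1 of Wang et al., 2026). *Under Assumptions 1–3, $\gamma_0=\frac12\min\{\frac1{DG},\alpha\}$ is admissible.*

Bai et al. (2026, Lemma 2) show that $\gamma_*=\frac2{DG}\big(1-\frac{\log(1+\alpha DG)}{\alpha DG}\big)$ is admissible as well. Our results hold for either choice. For a preconditioner coefficient $\epsilon>0$, the ONS bound is
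$$R_T(\gamma,\epsilon)=\frac d{2\gamma}\log\Big(1+\frac{G^2T}{d\epsilon}\Big)+\frac{\gamma\epsilon D^2}8 .$$

**Proposition 1** (Theorem 2 and Corollary 1 of Wang et al., 2026). *With $\epsilon=1+d\log T$, LightONS has regret at most $R_T(\gamma_0,\epsilon)$ and runtime $O((\mathrm{EP}_{\mathcal X}+d^2)T+d^\omega\sqrt{T\log T})$.*

**Proposition 2** (Theorem 1 of Bai et al., 2026). *For $0<\gamma\le\gamma_*$, Normalized ONS started at $0\in\mathcal X$ has regret at most $R_T(\gamma,\epsilon)$. Each round takes one Euclidean projection and $O(d^2)$ further operations.*

These two propositions are stated for comparison and are not used in our proofs.

## 3 Our Algorithm: ThriftyONS

Like LightONS, our method takes unconstrained Newton steps until the iterate leaves a region. Our region lies in the convex hull of points already tested, so feasibility costs nothing while the iterate stays inside. Each exit adds to a dual certificate of low regret, and a determinant argument shows that the certificate cannot grow often. Sections 3.1–3.3 give a core algorithm with amortized guarantees. Section 3.4 converts them into guarantees for every round.

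Define
$$\lambda=\frac{\gamma\epsilon D}{2G},\qquad \Lambda=\log\big(T(\lambda+1/\lambda)\big).$$
Theorems and corollaries are stated in the original units. Elsewhere we divide points by $D/2$ and losses by $DG/2$, which replaces $\gamma$ by $\gamma DG/2$ and $\epsilon$ by $\epsilon/G^2$. We may therefore assume
$$\mathcal X\subseteq\mathcal B(1),\qquad G=1,\qquad \gamma\le1,\qquad \lambda=\gamma\epsilon .$$

### 3.1 Certifying Regret with an Affine Function

Let $n=d+1$ and $\delta=1/T^2$. We identify an affine function $a$ on $\mathbb R^d$ with the vector $(a(0),\nabla a)\in\mathbb R^n$, and write $\mathbf 1$ for the constant function. Call $a$ **valid** if $a\ge0$ on $\mathcal X+\mathcal B(\delta)$. The valid functions form a convex cone.

The core algorithm accesses the domain only by **testing** points. A test of $z$ computes $\Pi_{\mathcal X}[z]$ and *passes* if $r=z-\Pi_{\mathcal X}[z]$ has norm at most $\delta$. Otherwise it *fails* and returns $a(u)=\langle r,z-u\rangle$. This function is nonzero and vanishes at $z$. It is valid because the optimality condition of the projection gives $a\ge\|r\|^2-\delta\|r\|$ on $\mathcal X+\mathcal B(\delta)$.

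We use the quadratic surrogates of Hazan et al. (2007):
$$L_t(u)=\frac\lambda2\|u\|^2+\sum_{j=1}^t\Big(\langle g_j,u-x_j\rangle+\frac\gamma2\langle g_j,u-x_j\rangle^2\Big),\qquad H_t=\nabla^2L_t=\lambda I+\gamma\sum_{j=1}^tg_jg_j^\top .$$
For an affine function $\Phi$, let
$$V_t(\Phi)=\min_{u\in\mathbb R^d}\{L_t(u)-\Phi(u)\}.$$
If $\Phi$ is valid, then $L_t\ge V_t(\Phi)$ on $\mathcal X$. By (1), the regret after $t$ rounds is then at most $\lambda/2-V_t(\Phi)$. This is the dual-ascent view of online learning (Shalev-Shwartz and Singer, 2006). The next lemma shows that the certificate $\Phi$ need not be optimal.

**Lemma 2.** *Let $\Phi_0=\mathbf 1/T$ and $t\le T$. Suppose that for every $1\le j\le t$, the affine function $\Phi_j$ satisfies $V_{j-1}(\Phi_j)\ge V_{j-1}(\Phi_{j-1})$, and $x_j\in\mathcal X$ is within distance $\delta$ of the minimizer of $L_{j-1}-\Phi_j$. Then*
$$V_t(\Phi_t)\ge-\frac2T-\frac12\sum_{j=1}^t\|g_j\|^2_{H_j^{-1}} .$$

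The proof is in Appendix A.1.

### 3.2 Measuring the Growth of the Certificate

Let $m=400n$. A **frame** consists of weights $w_1,\dots,w_m>0$ and valid functions $a_1,\dots,a_m$ such that
$$M=\sum_iw_ia_ia_i^\top\succ0,\qquad \|a_i\|_*=1\ \text{ for all }i,\qquad\text{where }\|\cdot\|_*=\|\cdot\|_{M^{-1}} .$$
Taking the trace of $M^{-1}M$ gives $\sum_iw_i=n$. In other words, the $w_i$ are the $\ell_1$ Lewis weights of the vectors $w_ia_i$ (Lewis, 1978). Put
$$S=\sum_iw_ia_i,\qquad c=M^{-1}S,\qquad c_0=c^\top\mathbf 1 .$$
Thus $c_0$ is the first coordinate of $c$. A **cut** is a nonzero valid function $a$ with $c^\top a\le\frac12\|a\|_*$.

If $\mathbf 1$ is not a cut, then $c_0>\frac12\|\mathbf 1\|_*$, and the frame defines coordinates $u=o+B\xi$ as follows. Define $o\in\mathbb R^d$ by $c=c_0\cdot(1,o)$. Let $J\in\mathbb R^{n\times d}$ map $h$ to the function $u\mapsto\langle h,u-o\rangle$. Let $B$ be the Cholesky factor in
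$$BB^\top=\frac{J^\top M^{-1}J}{16c_0^2}.$$
It is invertible because $J$ is injective.

**Lemma 3.** *Fix a frame.*

*(a) If $\|\Delta\|_*\le1$, then $S+\Delta$ is valid.*

*(b) If $\mathbf 1$ is not a cut, then every affine function $a$ satisfies*
$$c^\top a=c_0\,a(o),\qquad \|a\|_*\le c_0\big(2|a(o)|+4\|B^\top\nabla a\|\big).$$

*(c) If $\mathbf 1$ is not a cut, then a failed test of $o+B\xi$ with $\|\xi\|\le1$ returns a cut.*

Our potential is $\frac12\log\det M$. It grows by a constant when we find a cut, and also when the certificate grows enough at $c$.

**Lemma 4** (frame update). *Let $\Delta$ satisfy $\|\Delta\|_*\le\frac1{20}$ and $c^\top\Delta\ge2\|\Delta\|_*^2$. Suppose that $c^\top\Delta\ge\frac1{800}$ or that a cut is given. Then $O(n^3)$ operations and $O(n^2)$ memory suffice to compute a frame, with matrix $M'$ and sum $S'$, such that*
$$S+\Delta-S'\ \text{ is valid},\qquad \tfrac12\log\det M'\ge\tfrac12\log\det M+\tfrac1{3200}.$$

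The proofs are in Appendices A.2 and A.3. The update exchanges constraints under a determinant potential, as in Vaidya (1996), and restores the weights by the iteration of Cohen and Peng (2015). Testing points of a small inner ellipsoid comes from the shallow-cut method (Grötschel et al., 1988). The additional requirement here is that the same potential must absorb the increments $\Delta$ caused by the losses.

The **initial frame** consists of the $n$ functions $\frac1{4nT}$ and $\frac{2+u_i}{4nT}$ for $1\le i\le d$, each repeated 400 times with weight $\frac1{400}$. They are linearly independent, so each has $*$-norm one. They take values in $[0,\frac1{nT}]$ on $\mathcal B(2)$. Hence they are valid, and
$$\mathbf 1/T-S\ \text{ is valid},\qquad \tfrac12\log\det M=-n\log(4nT). \tag{2}$$

### 3.3 Amortizing the Projections

The core algorithm runs in *phases*, one per frame, and each phase consists of *blocks*. Set
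$$\rho=\frac1{2\sqrt d},\qquad \beta=\frac1{200c_0}.$$
A block has a fixed anchor $p\in\mathbb R^d$ and a variable $s\in\mathcal B(\rho)$. The current certificate is $\Phi=\Psi+\phi_{p,s}$, where $\Psi$ is fixed during the block and
$$\phi_{p,s}(o+B\xi)=\beta\Big(\tfrac12\|s\|^2-\langle s,\xi-p\rangle\Big).$$
When $s=0$ we have $\Phi=\Psi$.

The map $s\mapsto V_t(\Psi+\phi_{p,s})$ is a strictly concave quadratic. Its gradient is $\beta(\xi(s)-p-s)$, where $o+B\xi(s)$ minimizes $L_t-\Psi-\phi_{p,s}$. Its unconstrained maximizer $s^\star$ therefore satisfies
$$\xi(s^\star)=p+s^\star,\qquad s^\star=-(B^\top H_tB+\beta I)^{-1}B^\top\nabla(L_t-\Psi)(o+Bp). \tag{3}$$
This is an augmented Lagrangian step (Rockafellar, 1976).

Write $\pi(\xi)=\Pi_{\mathcal X}[o+B\xi]$. If $\|s\|\le\rho$, then $\|s\|_1\le\frac12$, so $\chi=(\frac12-\|s\|_1)/(2d)$ is nonnegative. The decision is the following convex combination of stored projections:
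$$x=\tfrac12\pi(2p)+\sum_{i=1}^d\Big((\chi+[s_i]_+)\,\pi(e_i)+(\chi+[-s_i]_+)\,\pi(-e_i)\Big). \tag{4}$$
The same combination of the unprojected points equals $o+B(p+s)$.

---

**Algorithm 1: ThriftyONS.Core**

Start with $t=0$, $\Psi=\mathbf 1/T$ and the initial frame. Repeat the following phase until the rounds are exhausted. The symbol $s^\star$ always denotes (3) at the current values of $t$, $\Psi$ and $p$.

1. Set $\Psi^\circ=\Psi$, $p=s=0$ and $\kappa=0$. If $\mathbf 1$ is a cut, go to Step 4 with this cut.
2. Compute $o$, $B$ and $\beta$. Test the $2d$ points $o\pm Be_i$. If a test fails, go to Step 4 with its cut.
3. While $\kappa<\frac14$, run a block:
   - (a) Test $o+2Bp$. If the test fails, go to Step 4 with its cut.
   - (b) While $\|s^\star\|<\rho$: set $s=s^\star$, play $x_{t+1}$ given by (4), observe $g_{t+1}$, and increase $t$ by one.
   - (c) Move $s$ along the segment toward $s^\star$ until $\|s\|=\rho$.
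   - (d) In this order, set $\Psi\leftarrow\Psi+\phi_{p,s}$, $\ \kappa\leftarrow\kappa+\frac{\rho^2}2+\langle s,p\rangle$, $\ p\leftarrow p+\frac s2$ and $s\leftarrow0$.
4. Update the frame by Lemma 4, using $\Delta=\Psi-\Psi^\circ$ and the cut if there is one.

---

The anchor moves only halfway to the exit point in Step 3(d). As a result, every block increases $\kappa-\|p\|^2$ by $\rho^2/4$, whatever the direction of the exit. The adversary therefore cannot prolong a phase by making the iterate oscillate.

**Lemma 5.** *In any run of Algorithm 1 with at most $T$ rounds:*

*(a) The value $V_t(\Phi)$ never decreases while $t$ is fixed. Each decision lies in $\mathcal X$, within distance $\delta$ of the current minimizer of $L_t-\Phi$.*

*(b) Each phase has at most $4d$ blocks and $6d$ tests, and the hypotheses of Lemma 4 hold at Step 4.*

*(c) The certificate $\Phi$ is always valid, and $\Psi-S$ is valid at the start of each phase.*

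*(d) At most $3200\,n\log\big(48T^4(\lambda+1/\lambda)\big)=O(d\Lambda)$ phases are completed.*

**Theorem 1.** *Under Assumptions 1–3, for any admissible $\gamma$ and any $\epsilon>0$, ThriftyONS.Core plays in $\mathcal X$ and satisfies, for all $u\in\mathcal X$,*
$$\mathrm{Reg}_T(u)\le R_T(\gamma,\epsilon)+\frac{DG}T .$$
*It uses $O(d^2\Lambda)$ Euclidean projections, $O(d^2T+d^4\Lambda)$ further operations, and $O(d^2)$ memory.*

The proofs are in Appendices B.1 and B.2.

### 3.4 The Amortized-to-Worst-Case Conversion

The core may need many projections between two consecutive decisions. We spread this work over several rounds and let Online Gradient Descent (Zinkevich, 2003) play in the meantime. A related interleaving is used by Aggarwal (2026). Only $O(d^2\Lambda)$ rounds are handed to gradient descent, so its square-root regret is $O(d\sqrt\Lambda)$.

Call the core *ready* if it has produced a decision and is waiting for the gradient. A round is *busy* if the core is not ready at its start. Busy rounds are numbered $1,2,\dots$ over the whole run, and their gradients are never shown to the core.

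---

**Algorithm 2: ThriftyONS**

In each round, do one of the following.

- **The core is ready.** Play its decision and give it the gradient. Let it recompute $s^\star$ and, if $\|s^\star\|<\rho$, produce its next decision. Otherwise suspend it.
- **Busy round $2j-1$.** Compute and play $z_j$, where $z_1=\Pi_{\mathcal X}[0]$ and $z_{j+1}=\Pi_{\mathcal X}[z_j-\bar g_j/\sqrt j]$. Here $\bar g_j$ is the sum of the gradients of busy rounds $2j-1$ and $2j$.
- **Busy round $2j$.** Play $z_j$. Resume the core until it has performed $d^2$ operations, or one projection, or has become ready, whichever comes first.

---

**Theorem 2.** *Under Assumptions 1–3, for any admissible $\gamma$ and any $\epsilon>0$, ThriftyONS plays in $\mathcal X$ and satisfies, for all $u\in\mathcal X$,*
$$\mathrm{Reg}_T(u)\le\frac d{2\gamma}\log\Big(1+\frac{G^2T}{d\epsilon}\Big)+\frac{\gamma\epsilon D^2}8+O\big(DGd\sqrt\Lambda\big).$$
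*Every round takes $O(d^2)$ operations and at most one Euclidean projection. The total number of projections is $O(d^2\Lambda)$, and the memory is $O(d^2)$. All hidden constants are absolute.*

The proof is in Appendix B.3. Choosing $\epsilon$ so that $\lambda=1$ gives the following.

**Corollary 1.** *Let $T\ge2$, $\gamma=\gamma_0$ and $\epsilon=2G/(\gamma_0D)$. Then ThriftyONS satisfies, for all $u\in\mathcal X$,*
$$\mathrm{Reg}_T(u)\le\frac d{2\gamma_0}\log\Big(1+\frac T{4d}\Big)+O\big(DGd\sqrt{\log T}\big),$$
$$\mathrm{Runtime}\le O\big(d^2T+\mathrm{EP}_{\mathcal X}\cdot\min\{T,\ d^2\log T\}\big).$$

**Remark 1.** Lemmas 2 and 5 use only $0\le\gamma\le1$ and $\lambda>0$. For convex losses we may take $\gamma=0$ and $\lambda=\sqrt T$. The core then has regret at most $\frac12DG\sqrt T+DG/T$ in the original units, again with $O(d^2\log T)$ projections.

**Remark 2.** The absolute constants are large, and we do not analyze finite precision. The $O(n^3)$ bound in Lemma 4 uses the algorithm of Strassen (1969) to absorb a factor $\log n$. With ordinary matrix multiplication, Theorem 2 holds with $O(d^2\log n)$ operations in each busy round.

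## 4 A Nearly Matching Lower Bound

A *projection-based learner* knows $d,T,D,G,\alpha$ and that $0\in\mathcal X$. It observes the gradients at its decisions, and it accesses $\mathcal X$ only by requesting $\Pi^M_{\mathcal X}[y]$ for $M\succ0$ and $y$ of its choice. It may use randomness and unlimited computation. For every value of its random seed, it must play in the domain on every instance.

**Theorem 3.** *Let $d\ge3$ and $N\ge1$ be integers, let $k=\lfloor d/3\rfloor$, and let $T\ge(2d)^{16N+12}$. There are a domain and a randomized adversary, satisfying Assumptions 1–3 with $D=2$ and $G=\alpha=1$, with the following property. The adversary sees only the past decisions. Every projection-based learner that requests at most $Nk^2/8$ projections in expectation has, with probability at least $\frac12$,*
$$\max_{u\in\mathcal X}\mathrm{Reg}_T(u)\ge\frac{\sqrt T}{(2d)^{8N+6}}-1 .$$

Taking $N=\lfloor\log T/(56\log(2d))\rfloor$ makes the denominator at most $T^{1/4}$.

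**Corollary 2.** *Let $d\ge3$ and $T\ge(2d)^{56}$. Suppose that a projection-based learner has regret below $T^{1/4}-1$ with probability greater than $\frac12$ against every adaptive adversary. Then it requests $\Omega(d^2\log T/\log d)$ projections in expectation on some instance. If the learner is deterministic, it does so on some fixed loss sequence.*

The proof is in Appendix C. The domain is a product of $k$ parabolic regions and a $k$-dimensional ball. In each stage, the adversary penalizes one parabola outside a short random arc, which makes almost all earlier answers useless. The learner then needs more than $k/2$ useful answers to respond to gradients in the ball. Each of the $k$ arcs can be shortened $\Theta(\log T/\log d)$ times, and the three factors multiply.

That a feasible learner is confined to the convex hull of its oracle answers is also used by Aggarwal (2026) and Sinha (2026). Aggarwal also uses a product domain to make an oracle cost recur. The nested intervals follow the classical constructions of Nemirovski and Yudin (1983).

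## 5 Conclusion

Optimal regret for OXO is attainable with $O(d^2\log T)$ projections on every compact convex domain, at a cost of $O(d^2)$ further operations per round. For horizons above a fixed power of $d$, this count is optimal up to a factor $\log d$.

We have not closed that factor, and the lower bound does not cover short horizons. For randomized learners it uses an adaptive adversary, so fewer projections may suffice against oblivious ones. It also remains open whether $\tilde O(d^2)$ linear optimizations can replace the projections.

## Appendix A. Technical Lemmas

### A.1 Proof of Lemma 2

Let $y_j$ minimize $L_{j-1}-\Phi_j$. Put $r=\langle g_j,y_j-x_j\rangle$ and $\sigma=\|g_j\|^2_{H_j^{-1}}$. Then $|r|\le\delta$, and $0\le\gamma\sigma\le1$ because $H_j\succeq\gamma g_jg_j^\top$.

At $y_j$, the quadratic $L_j-\Phi_j$ has value $V_{j-1}(\Phi_j)+r+\frac\gamma2r^2$, gradient $(1+\gamma r)g_j$, and Hessian $H_j$. Therefore
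$$\begin{aligned}
V_j(\Phi_j)&=V_{j-1}(\Phi_j)+r+\tfrac\gamma2r^2-\tfrac12(1+\gamma r)^2\sigma\\
&=V_{j-1}(\Phi_j)+(1-\gamma\sigma)\big(r+\tfrac\gamma2r^2\big)-\tfrac\sigma2\\
&\ge V_{j-1}(\Phi_{j-1})-\delta-\tfrac\sigma2 .
\end{aligned}$$
Sum over $j$, and use $V_0(\Phi_0)=-1/T$ and $t\delta\le1/T$. ∎

### A.2 Proof of Lemma 3

(a) For any $\Delta\in\mathbb R^n$, let $\theta_i=a_i^\top M^{-1}\Delta$. The definition of a frame gives
$$\sum_iw_i\theta_ia_i=\Delta,\qquad\sum_iw_i\theta_i=c^\top\Delta,\qquad\sum_iw_i\theta_i^2=\|\Delta\|_*^2,\qquad|\theta_i|\le\|\Delta\|_* . \tag{5}$$
If $\|\Delta\|_*\le1$, then $S+\Delta=\sum_iw_i(1+\theta_i)a_i$ is a nonnegative combination of valid functions.

(b) The identity follows from $c=c_0\cdot(1,o)$. For the inequality, write $a=a(o)\mathbf 1+J\nabla a$. Then use $\|\mathbf 1\|_*<2c_0$ and $\|J\nabla a\|_*=4c_0\|B^\top\nabla a\|$.

(c) The returned function $a$ is nonzero and valid, and it vanishes at $o+B\xi$. Hence
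$$c_0|a(o)|\le c_0\|B^\top\nabla a\|=\tfrac14\|a-a(o)\mathbf 1\|_*\le\tfrac14\|a\|_*+\tfrac12c_0|a(o)| .$$
Rearranging gives $c^\top a\le c_0|a(o)|\le\frac12\|a\|_*$. ∎

### A.3 Proof of Lemma 4

The construction below commutes with invertible linear changes of coordinates in $\mathbb R^n$. For the analysis we may thus assume $M=I$, so that $\|\cdot\|_*=\|\cdot\|$.

For any real numbers $\theta_i$, the inequality $\theta_i\theta_l\le(\theta_i^2+\theta_l^2)/2$ gives
$$\Big\|\sum_iw_i\theta_ia_ia_i^\top\Big\|_F^2\le\sum_{i,l}w_iw_l\theta_i^2\langle a_i,a_l\rangle^2=\sum_iw_i\theta_i^2 . \tag{6}$$
Also, $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. So every symmetric $Z$ with $\|Z\|_F\le\frac12$ satisfies
$$\log\det(I+Z)\ge\operatorname{tr}Z-\|Z\|_F^2 . \tag{7}$$

**Step 1: absorbing the increment and the cut.** We construct nonzero valid functions $r_1,\dots,r_m$ such that $S+\Delta-\sum_ir_i$ is valid and
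$$\sum_i\frac{r_ir_i^\top}{\|r_i\|_*}=I+Z,\qquad\|Z\|_F\le\tfrac12,\qquad\log\det(I+Z)\ge\tfrac1{1600}. \tag{8}$$

Suppose first that no cut is given. Let $\theta_i=a_i^\top M^{-1}\Delta$ and $r_i=w_i(1+\theta_i)a_i$. Then $\sum_ir_i=S+\Delta$ and $Z=\sum_iw_i\theta_ia_ia_i^\top$. By (5) and (6), $\operatorname{tr}Z=c^\top\Delta$ and $\|Z\|_F\le\|\Delta\|\le\frac1{20}$. Now (7) gives $\log\det(I+Z)\ge\frac12c^\top\Delta\ge\frac1{1600}$.

Suppose next that a cut $a$ is given, scaled so that $\|a\|_*=1$. Let $\tau=\frac1{40}$ and $\theta_i=a_i^\top M^{-1}(\Delta-\tau a)$, so that $|\theta_i|\le\frac3{40}$. Choose $j$ with $w_j\le n/m=\frac1{400}$, and put $\bar w=w_j(1+\theta_j)\in(0,\frac1{200}]$. Define
$$r_j=\tau a,\qquad r_i=w_i(1+\theta_i)a_i\quad(i\ne j).$$
Then $S+\Delta-\sum_ir_i=\bar wa_j$ is valid, and
$$Z=\sum_{i=1}^mw_i\theta_ia_ia_i^\top+\tau aa^\top-\bar wa_ja_j^\top .$$
By (5), (6) and $c^\top a\le\frac12$,
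$$\operatorname{tr}Z=c^\top\Delta+\tau(1-c^\top a)-\bar w\ge c^\top\Delta+0.0075,$$
$$\|Z\|_F\le\|\Delta\|+2\tau+\bar w\le\|\Delta\|+0.055\le\tfrac12 .$$
Thus $\|Z\|_F^2\le2\|\Delta\|^2+0.00605\le c^\top\Delta+0.00605$. By (7), $\log\det(I+Z)\ge0.00145>\frac1{1600}$.

**Step 2: restoring the normalization.** For a positive vector $\mu\in\mathbb R^m$, let
$$W(\mu)=\sum_i\frac{r_ir_i^\top}{\mu_i},\qquad F(\mu)_i=\|r_i\|_{W(\mu)^{-1}} .$$
The matrix $W(\mu)$ is positive definite by (8). If $\mu\le e^z\mu'$ coordinatewise, then $W(\mu)\succeq e^{-z}W(\mu')$, and so $F(\mu)\le e^{z/2}F(\mu')$. Hence $F$ is a $\frac12$-contraction in the metric $\max_i|\log(\mu_i/\mu_i')|$.

Start from $\mu_i=\|r_i\|_*$. By (8), the distance from $\mu$ to $F(\mu)$ is at most $\frac12\log2$. Let $\zeta=1+\frac1{6400n}$. After $O(\log n)$ iterations of $F$ we reach $\mu$ and $\nu=F(\mu)$ with $\zeta^{-1}\le\nu_i/\mu_i\le\zeta$ for all $i$. Define
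$$a_i'=\frac{r_i}{\zeta\nu_i},\qquad w_i'=\frac{\nu_i^2}{\mu_i}.$$
Then $M'=W(\mu)/\zeta^2$ and $\|a_i'\|_{M'^{-1}}=1$, so this is a frame. Moreover, $w_i'a_i'=\frac{\nu_i}{\zeta\mu_i}r_i$, and the coefficient lies in $[\zeta^{-2},1]$. Thus $\sum_ir_i-S'$ is valid, and so is $S+\Delta-S'$. The same identity gives
$$\sum_i\|r_i\|_{M'^{-1}}\le\zeta^2\sum_iw_i'=\zeta^2n .$$

**Step 3: the determinant.** Let $P=M'^{-1/2}$. By the Cauchy–Schwarz and AM–GM inequalities,
$$\zeta^2n\ge\sum_i\|Pr_i\|\ge\sum_i\frac{r_i^\top Pr_i}{\|r_i\|}=\operatorname{tr}\big(P(I+Z)\big)\ge n\big(\det P\cdot\det(I+Z)\big)^{1/n}.$$
Therefore
$$\tfrac12\log\det M'\ge\log\det(I+Z)-2n\log\zeta\ge\tfrac1{1600}-\tfrac1{3200}=\tfrac1{3200}.$$

**Cost.** Step 1 takes $O(n^3)$ operations. Each evaluation of $F$ takes a constant number of matrix products and one inversion of a positive-definite matrix, all of size $O(n)$. With Strassen's algorithm, Step 2 costs $O(n^{\log_27}\log n)=O(n^3)$ operations and $O(n^2)$ memory. ∎

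## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 5

(a) The certificate $\Phi$ changes only in Steps 3(b) and 3(c). Both move $s$ along the segment toward the maximizer of the concave function $s\mapsto V_t(\Psi+\phi_{p,s})$, so its value does not decrease. Step 3(c) is well defined because it starts with $\|s\|<\rho\le\|s^\star\|$.

When a decision is made, $s=s^\star$. By (3), the minimizer of $L_t-\Phi$ is then $o+B(p+s)$. All $2d+1$ points used in (4) have passed their tests. So (4) lies in $\mathcal X$ and is within distance $\delta$ of this minimizer.

(b) After $j$ completed blocks of a phase, the function $\Delta=\Psi-\Psi^\circ$ satisfies
$$\Delta(o+B\xi)=\beta\big(\kappa-2\langle p,\xi\rangle\big),\qquad\kappa=\|p\|^2+\frac{j\rho^2}4=\|p\|^2+\frac j{16d}. \tag{9}$$
Both identities follow by induction from Step 3(d), using $\|p+s/2\|^2=\|p\|^2+\langle s,p\rangle+\rho^2/4$.

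A block starts only if $\kappa<\frac14$, which implies $j<4d$ and $\|p\|<\frac12$. So there are at most $4d$ blocks and $2d+4d$ tests. Every tested point has the form $o+B\xi$ with $\|\xi\|\le1$, so a failed test returns a cut by Lemma 3(c).

If the phase ends in Step 1, then $\Delta=0$ and Lemma 4 applies. Otherwise, a block increases $\kappa$ by at most $\frac18+\frac14$, so $0\le\kappa<1$ at Step 4. Lemma 3(b) and (9) give
$$c^\top\Delta=\frac\kappa{200},\qquad\|\Delta\|_*\le\frac{2\kappa+8\|p\|}{200}\le\frac{\sqrt\kappa}{20}.$$
Thus $\|\Delta\|_*\le\frac1{20}$ and $c^\top\Delta\ge2\|\Delta\|_*^2$. If there is no cut, then $\kappa\ge\frac14$ and $c^\top\Delta\ge\frac1{800}$.

(c) The function $\Psi-S$ is valid initially by (2). After a frame update,
$$\Psi-S'=(\Psi^\circ-S)+(S+\Delta-S')$$
is valid by induction and Lemma 4.

Every new value of $\Phi$ within a phase arises with $0\le\kappa<\frac14$, $\|p\|<\frac12$ and $\|s\|\le\frac12$. For $E=\Phi-\Psi^\circ$, equation (9) gives
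$$|E(o)|=\beta\big|\kappa+\tfrac12\|s\|^2+\langle s,p\rangle\big|\le\beta,\qquad\|B^\top\nabla E\|=\beta\|2p+s\|\le\tfrac32\beta .$$
By Lemma 3(b), $\|E\|_*\le8c_0\beta<1$. So $\Phi=(\Psi^\circ-S)+(S+E)$ is valid by Lemma 3(a).

(d) Fix $u\in\mathcal X$ and consider the start of a phase, after $t$ rounds. Let $\Phi_j$ be the certificate at the moment when $x_j$ is played. By (a), Lemma 2 applies, and
$$V_t(\Psi)\ge V_t(\Phi_t)\ge-\frac2T-\frac T{2\lambda}.$$
Since $|\langle g_j,u-x_j\rangle|\le2$ and $\gamma\le1$, we also have $L_t(u)\le\lambda/2+4T$. By (c),
$$S(u)\le\Psi(u)\le L_t(u)-V_t(\Psi)\le U,\qquad\text{where }U=4T(\lambda+1/\lambda).$$

A valid function $a$ is nonnegative on $u+\mathcal B(\delta)$, so $\|\nabla a\|\le a(u)/\delta$. As a vector of $\mathbb R^n$, it therefore satisfies $\|a\|\le a(u)+2\|\nabla a\|\le3a(u)/\delta$. Using $\|M^{-1/2}a_i\|=1$, we get
$$\operatorname{tr}M^{1/2}=\sum_iw_i\,a_i^\top M^{-1/2}a_i\le\sum_iw_i\|a_i\|\le\frac{3S(u)}\delta\le3UT^2 .$$
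By the AM–GM inequality, $\frac12\log\det M\le n\log(3UT^2/n)$.

This potential starts at $-n\log(4nT)$ and grows by at least $\frac1{3200}$ per phase. So at most $3200\,n\log(12UT^3)$ phases are completed. Together with (b), this also shows that the core always reaches its next decision. ∎

### B.2 Proof of Theorem 1

**Regret.** Suppose that the core plays $t\le T$ rounds. Its decisions are feasible by Lemma 5(a), and $\Phi_t$ is valid by Lemma 5(c). For $u\in\mathcal X$, inequality (1) and Lemma 2 give
$$\sum_{j=1}^t\big(f_j(x_j)-f_j(u)\big)\le\frac\lambda2\|u\|^2-L_t(u)\le\frac\lambda2-V_t(\Phi_t)\le\frac\lambda2+\frac2T+\frac12\sum_{j=1}^t\|g_j\|^2_{H_j^{-1}} .$$
We finish with the usual elliptical potential argument. By the matrix determinant lemma,
$$\gamma\|g_j\|^2_{H_j^{-1}}=1-\frac{\det H_{j-1}}{\det H_j}\le\log\frac{\det H_j}{\det H_{j-1}} .$$
By the AM–GM inequality, these logarithms sum to at most $d\log(1+\frac{\gamma T}{d\lambda})=d\log(1+\frac T{d\epsilon})$. Returning to the original units gives the bound $R_T(\gamma,\epsilon)+DG/T$.

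**Cost.** There are $O(d\Lambda)$ phases with at most $6d$ projections each. We store the coefficients of $L_t$, $\Psi$ and $\Psi^\circ$, the frame, the $2d+1$ projections in (4), and the matrices $B$, $B^{-1}$ and $(B^\top H_tB+\beta I)^{-1}$. This takes $O(d^2)$ memory. The operations are as follows.

- A phase takes $O(d^3)$ operations to compute these matrices and update the frame.
- A block takes $O(d^2)$ operations to form its test point, evaluate (3) and (4) for the first time, and perform Steps 3(c) and 3(d).
- A gradient takes $O(d^2)$ operations to update $L_t$, update the inverse by the Sherman–Morrison formula, and evaluate (3) and (4) again.

The first two items total $O(d^4\Lambda)$, and the third totals $O(d^2T)$. ∎

### B.3 Proof of Theorem 2

A round in which the core is ready performs only the third item above, with no projection. A busy round takes $O(d^2)$ operations and at most one projection by construction. All decisions lie in $\mathcal X$.

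Let $K$ be the number of busy rounds. Each even-numbered busy round resumes the core, and the resumption ends for one of three reasons.

- The core has performed $d^2$ operations. It performs only $O(d^4\Lambda)$ operations during all resumptions, so this happens $O(d^2\Lambda)$ times.
- The core has performed a projection. This happens $O(d^2\Lambda)$ times.
- The core has become ready. This happens at most once per block, hence $O(d^2\Lambda)$ times.

Thus $K=O(d^2\Lambda)$, which also bounds the total number of projections.

Split the regret against $u$ between the two kinds of rounds. The bound in Appendix B.2 holds for every sequence of at most $T$ losses, so it covers the rounds played by the core.

For the busy rounds, let $K'=\lceil K/2\rceil$, and pad the last pair with a zero gradient if $K$ is odd. By convexity, their regret is at most $\sum_{j\le K'}\langle\bar g_j,z_j-u\rangle$. Nonexpansiveness of the projection gives
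$$\langle\bar g_j,z_j-u\rangle\le\frac{\sqrt j}2\big(\|z_j-u\|^2-\|z_{j+1}-u\|^2\big)+\frac{\|\bar g_j\|^2}{2\sqrt j}.$$
Since $\|z_j-u\|\le2$ and $\|\bar g_j\|\le2$, the sum is at most $6\sqrt{K'}$. In the original units this is $3DG\sqrt{K'}=O(DGd\sqrt\Lambda)$. ∎

## Appendix C. Proofs for Section 4

### C.1 The Hard Instance

**Domain.** Let $\mathcal P=\{(a,b)\in\mathbb R^2:a^2\le b\le a\}$. Let $\mathcal X_0$ be the product of $k$ copies of $\mathcal P$ with the unit ball of $\mathbb R^k$, padded with zero coordinates to dimension $d$. Write its points as $z=((a_i,b_i)_{i\le k},y)$.

The domain is $\mathcal X=\mathcal X_0/\sqrt d$. It contains $0$, and it lies in $\mathcal B(1)$ because $2k+1\le d$. We describe all points and losses in the coordinates of $\mathcal X_0$. For $s\in[0,1]$, the affine function $q_{i,s}(z)=b_i-2sa_i+s^2$ satisfies
$$(a_i-s)^2\le q_{i,s}(z)\le1\quad\text{on }\mathcal X_0,$$
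with equality on the left when $b_i=a_i^2$.

**Parameters.** Set
$$\theta=\frac1{8k^2},\qquad\eta=\frac{\theta^2}2,\qquad\Gamma=256k^4,\qquad r_l=\Gamma^{-l},\qquad\mu_l=\frac1{\eta r_l^2}=\frac{\Gamma^{2l+1}}2,$$
$$\sigma=\frac1{\Gamma^{2N+1}\sqrt T},\qquad m_0=\Big\lfloor\frac T{2^{N+1}k^2}\Big\rfloor .$$
The assumption on $T$ gives $m_0\ge4k^2$ and $T\ge16d$.

**Centers.** Let $s_{0,i}=0$. For $1\le l\le N$ and $1\le i\le k$, draw $J_{l,i}$ independently and uniformly from $\{0,\dots,2k-1\}$, and put $s_{l,i}=s_{l-1,i}+2J_{l,i}r_l$. Then
$$0\le s_{N,i}-s_{l,i}\le4k\sum_{j>l}r_j\le\frac{8kr_l}\Gamma .$$
In particular, all centers lie in $[0,1]$, and
$$\mu_l(s_{N,i}-s_{l,i})^2\le\frac{64k^2}{\eta\Gamma^2}=\theta . \tag{10}$$
Let $I_{l,i}=(s_{l,i}-r_l,s_{l,i}+r_l)$. Given $s_{l-1,i}$, the $2k$ possible intervals $I_{l,i}$ are disjoint and contained in $I_{l-1,i}$.

**Adversary.** The *stages* $(l,i)$ are visited in lexicographic order, and each consists of $k$ *runs*.

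At the start of a run, choose a unit vector $v\in\mathbb R^k$ orthogonal to the $y$-parts of the decisions that ended the earlier runs of this stage. There are at most $k-1$ such decisions. Choose the sign of $v$ so that it has nonnegative inner product with the sum of the vectors $v_t$ of all earlier rounds. In each round of the run, set
$$v_t=v,\qquad h_t(z)=\mu_l\,q_{i,s_{l,i}}(z)+\langle v,y\rangle,\qquad f_t=-\log(1-\sigma h_t).$$
If the run reaches $2^lm_0$ rounds, the game *times out*. Otherwise the run ends after its first round with $h_t(x_t)<-\theta$.

After a timeout, or after all $Nk$ stages are completed, the remaining losses are zero. One of these two events occurs within $k^2\sum_{l\le N}2^lm_0\le T$ rounds.

**Assumptions.** On $\mathcal X_0$ we have $|\sigma h_t|\le\sigma(\mu_N+1)\le T^{-1/2}\le\frac12$. The function $e^{-f_t}$ is affine, so $f_t$ is 1-exp-concave. In the coordinates of $\mathcal X$,
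$$\|\nabla f_t\|\le2\sqrt d\,\sigma(\sqrt5\mu_N+1)\le4\sqrt{d/T}\le1 .$$

### C.2 Proof of Theorem 3

**Lemma 6.** *Every decision of a projection-based learner lies in the convex hull of $0$ and the answers received before it.*

*Proof.* Fix the seed, the realized loss functions and a round $t$. Let $\mathcal X'\subseteq\mathcal X$ be the hull in question. Each earlier answer minimizes a strictly convex function over $\mathcal X$ and belongs to $\mathcal X'$. It is therefore also the answer to the same request on $\mathcal X'$. With the same seed and losses, the run on $\mathcal X'$ is identical up to the decision $x_t$, which must lie in $\mathcal X'$. ∎

Call an answer *live* for stage $(l,i)$ if its coordinate $a_i$ lies in $I_{l,i}$.

**Lemma 7.** *If a stage is completed, then more than $k/2$ of the answers received before its last decision are live for it.*

*Proof.* Let $E\subseteq\mathbb R^k$ be the span of the $y$-parts of these live answers. Let $x^{(j)}$ be the decision that ended run $j$, let $y^{(j)}$ be its $y$-part, and let $v^{(j)}$ be the vector of that run. Since $h_t(x^{(j)})<-\theta$ and $q_{i,s_{l,i}}\ge0$,
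$$\langle v^{(j)},y^{(j)}\rangle<-\theta,\qquad\mu_l\,q_{i,s_{l,i}}(x^{(j)})<1 .$$

By the first inequality, $y^{(j)}$ is at distance more than $\theta$ from the span of $y^{(1)},\dots,y^{(j-1)}$. So the matrix $Y=[y^{(1)},\dots,y^{(k)}]$ has $|\det Y|>\theta^k$.

Write $x^{(j)}$ as a convex combination as in Lemma 6. Every answer that is not live has $\mu_lq_{i,s_{l,i}}\ge1/\eta$. By the second inequality, such answers have total weight less than $\eta$. Hence $y^{(j)}$ is within distance $\eta$ of $E$.

Suppose that $\dim E\le k/2$. Apply the linear map that fixes $E$ and multiplies $E^\perp$ by $1/\eta$. Its determinant is at least $\eta^{-k/2}$, and it sends each column of $Y$ to a vector of norm at most $\sqrt2$. Hadamard's inequality gives $|\det Y|\le(2\eta)^{k/2}=\theta^k$, a contradiction. ∎

**A timeout is likely.** Let $Q$ be the number of requests. Assign each answer to the stage that contains the next decision, and ignore it if there is no such stage.

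Fix a request index and a stage. Whether this request is made and assigned to this stage is determined by the learner's seed and the variables $J_{l,i}$ of this and earlier stages. On that event, so is its answer. Condition on these variables. Since the intervals are nested and their candidates are disjoint, the answer is live for the $j$-th later stage with a given index $i$ with probability at most $(2k)^{-j}$.

The expected number of later stages for which the answer is live is therefore at most $k\sum_{j\ge1}(2k)^{-j}\le1$. Counting its own stage as well gives at most 2. Summing over requests and applying Lemma 7 yields
$$\frac{Nk^2}2\Pr[\text{all stages are completed}]\le2\,\mathbb E[Q]\le\frac{Nk^2}4 .$$
So a timeout occurs with probability at least $\frac12$.

**A timeout forces large regret.** Suppose that it occurs in a stage $(l,i)$, and let $\bar m=2^lm_0$. At most $2k^2\bar m$ rounds have been played by then. All sums below range over these rounds.

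Let $\bar v=\sum_tv_t$. The choice of sign in the last run gives $\|\bar v\|\ge\bar m$. Let $u$ have coordinates $(s_{N,j},s_{N,j}^2)$ for $j\le k$ and $y=-\bar v/\|\bar v\|$. By (10),
$$\sum_th_t(u)\le2k^2\bar m\,\theta-\bar m=-\tfrac34\bar m .$$

For the learner, $h_t(x_t)\ge-\theta$ except possibly in the last round of each run, where $h_t(x_t)\ge-1$. There are at most $lk^2\le\bar m/4$ runs. Hence
$$\sum_th_t(x_t)\ge-2k^2\bar m\,\theta-\tfrac14\bar m=-\tfrac12\bar m .$$

Finally, $z\le-\log(1-z)\le z+z^2$ for $|z|\le\frac12$, and $\sum_t(\sigma h_t(u))^2\le1$. Using $\bar m\ge2m_0\ge T/(2^{N+1}k^2)$, we obtain
$$\mathrm{Reg}_T(u)\ge\frac{\sigma\bar m}4-1\ge\frac{\sqrt T}{2^{N+3}k^2\,\Gamma^{2N+1}}-1 .$$
The denominator equals $2^{11}k^6(2^{17}k^8)^N\le(6k)^{8N+6}\le(2d)^{8N+6}$. This proves the theorem. ∎
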